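# Bayes-Optimal Estimation of Edge Probabilities for Very Sparse Multi-layer Networks without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $K$ network layers on $n$ nodes, generated by an arbitrary ternary graphon and thinned so that a layer has at most $m$ edges on average. Let $N=\binom n2$. We ask how many layers one estimator needs in order to match, uniformly over all graphons, the oracle that knows the graphon and the node positions. For $m\to\infty$ with $m\le N^{1/5}$, the answer is $Ne^{(1+o(1))m/e}$. Our main result is a polynomial-time estimator that matches the oracle with $N(\log N)e^{(2+\varepsilon)m/e}$ layers, provided $m\to\infty$ and $m\le c_\varepsilon\log N$. It needs no smoothness, low rank, separation or bound on the number of layer types. A matching lower bound for low-degree polynomials gives evidence that the exponent must double. For graphons whose values are at most $B$ times the layer average, the same two thresholds hold with $m\log B$ in place of $m/e$, and the estimator covers the range $B^{(2+\varepsilon)m}\le N$.

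**Keywords:** Multi-layer networks; Graphon; Empirical Bayes; Link prediction; Statistical–computational gap

## 1. Introduction

Many network datasets record a large number of relations on one set of nodes, such as a trade network for each commodity or a contact network for each short time window. When the layers are numerous, many of them are nearly empty. The few edges of such a layer are informative only in the light of the other layers.

He et al. (2026) describe multi-layer data by a ternary graphon $f(\xi_i,\xi_j,\eta_k)$, with a latent position for each node and each layer. They estimate the edge probabilities by extending the neighborhood smoothing of Zhang et al. (2017). Guo et al. (2026) iterate the smoothing, Chandna and Maugis (2020) use layer covariates, and Song and Olhede (2026) fit a joint histogram to layers of unequal sparsity. Lei et al. (2024) find a statistical–computational gap for sparse multi-layer block models. The guarantees in these works rest on smoothness or on a block structure.

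Two limitations of He et al. (2026) motivate this paper. They present the ternary graphon as model-free, but their theory needs it to be piecewise Lipschitz, and their bound for dense layers stops improving once $K$ exceeds $n^2\log n$. Also, their data analysis removes 85 of 364 layers as too sparse to use. We show that very sparse layers, observed in numbers beyond $n^2$, form the regime in which estimation can be optimal with no assumption on the graphon.

Without assumptions, the probability matrix of a sparse layer cannot always be estimated consistently. The natural benchmark is the oracle that knows $f$ and all node positions, and reports the posterior mean of that matrix. No estimator has smaller risk. We call the excess over the oracle's risk the *regret*, and ask when it vanishes uniformly over graphons.

Let $N=\binom n2$, and suppose that a layer has at most $m$ expected edges. The answer depends on a single number $I$. It equals $m/e$ for the family of all graphons, and $m\log B$ for graphons bounded by $B$ times their layer average. For $m\to\infty$ we prove three results.

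1. A polynomial-time estimator has vanishing regret when $K\ge N(\log N)e^{(2+\varepsilon)I}$. This requires $m\le c_\varepsilon\log N$ for the first family and $e^{(2+\varepsilon)I}\le N$ for the second (Theorem 1).
2. Without computational limits, $Ne^{(1+\varepsilon)I}$ layers suffice when $m\le N^{1/5}$. No estimator succeeds with $Ne^{(1-\varepsilon)I}$ layers, at any density for which edge probabilities are at most $1/2$ (Theorem 2).
3. If $e^I\le N$ and $K\le Ne^{(2-\varepsilon)I}$, there is a prior on graphons under which the oracle is consistent, while polynomials of degree $e^{\varepsilon I/40}$ do asymptotically no better than a constant guess (Theorem 3).

The closest earlier results concern mixture learning. Methods for mixtures of discrete distributions assume a given number of components, linear independence, or a low-dimensional mixing measure (Rabani et al., 2014; Anandkumar et al., 2014; Li et al., 2015). The idea of compressing a high-order moment tensor one factor at a time is due to Liu and Li (2022) and Diakonikolas and Kane (2024), and is related to the tensor-train format (Oseledets, 2011). Those two mixture algorithms assume a bound on the number of components and use a polynomial number of samples. Our analysis replaces that bound by an operator-norm inequality valid for every mixing measure, and it reaches the same exponent as the lower bound.

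We also use the ratio formula of Robbins (1956) and the soft-covering argument of Han and Verdú (1993). The constant $1/e$ is familiar as the capacity of the peak-limited Poisson channel (Davis, 1980). The low-degree bound uses the cumulant method of Schramm and Wein (2022), which Luo and Gao (2024) brought to graphon estimation, with the conditioning on labels used by Even et al. (2025).

## 2. Methodology

### 2.1. Empirical Bayes estimator for sparse multi-layer networks

Let $\mathcal D$ be the set of the $N$ node pairs, which we call dyads. The node positions $\xi_1,\dots,\xi_n$ are fixed, distinct and unknown. If they are random, we condition on them. Let $f\ge0$ be measurable and symmetric in its first two arguments. For $z=\{i,j\}$ write
$$f_z(\eta)=f(\xi_i,\xi_j,\eta),\qquad \bar f(\eta)=N^{-1}\sum_{z}f_z(\eta).$$

**Definition 1 (Sparse multi-layer graphon).** Let $m\ge1$ and $\rho=m/N$. The layer positions $\eta_1,\dots,\eta_K$ are independent and uniform on $[0,1]$. Given these, the entries $A^k_z$ are independent Bernoulli variables with means $P^k_z=\rho f_z(\eta_k)$. We consider two families, the second for a fixed $B>1$:
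$$
\begin{aligned}
\mathcal F&=\{f:\ 0\le f\le1\}, & I&=m/e,\\
\mathcal F_B&=\{f:\ f_z(\eta)\le B\bar f(\eta)\le B\ \text{ for all }z,\eta\}, & I&=m\log B.
\end{aligned}
$$

The family $\mathcal F$ is the model of He et al. (2026) with each edge retained with probability $\rho$. When discussing $\mathcal F$ we put $B=1$. In both families $P^k_z\le B\rho$ and $\sum_zP_z^k\le m$, and the layers may have very different sizes. The numbers $m$ and $B$ are treated as known.

Fix a target layer $k$. The risk of an estimator $\hat P^k$ is $(N\rho^2)^{-1}E\sum_z(\hat P^k_z-P^k_z)^2$. The layers are independent, so for a given $f$ the risk is minimized by the oracle $P^{k*}=E_f(P^k\mid A^k)$. The regret is the difference of the two risks:
$$
\mathrm{Reg}(\hat P^k,f)=\frac1{N\rho^2}\,E\sum_z(\hat P^k_z-P^{k*}_z)^2 .
$$

Let $|A^k|$ be the number of edges in layer $k$, and let $Z^k$ list these edges in uniformly random order. Define
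$$p_t(\mathbf z)=N^t\Pr(|A^k|=t,\ Z^k=\mathbf z),\qquad \mathbf z\in\mathcal D^t .$$
All integrals and norms on $\mathcal D^t$ refer to the uniform probability measure, so $\sum_t\|p_t\|_1=1$.

Adding a dyad $z$ to a graph multiplies its likelihood by the odds $o_z=P_z/(1-P_z)$. Hence, if $z$ is not in the list $\mathbf z$,
$$
E(o_z\mid Z^k=\mathbf z)=\frac{t+1}{N}\,\frac{p_{t+1}(\mathbf z,z)}{p_t(\mathbf z)} .\tag{1}
$$
The odds are very close to the probabilities. Given estimates $\hat p_0,\dots,\hat p_T$ built from the other layers, we therefore set
$$
\hat P^k_z=\frac{t+1}{N}\,\frac{\hat p_{t+1}(Z^k,z)}{\hat p_t(Z^k)}\quad\text{clipped to }[0,2B\rho],\qquad t=|A^k| .\tag{2}
$$
If $t\ge T$ or the denominator is not positive, we set $\hat P^k=0$.

### 2.2. Adaptive subspace selection for lists of edges

The function $p_t$ has $N^t$ entries, which is superpolynomial when $t$ grows. We estimate it inside a small subspace chosen from the data. Put
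$$
r=\big\lfloor\min\{N^{1/2},(K/\log N)^{1/4}\}\big\rfloor,\qquad
b_t=\begin{cases}\max\{1,em/t\}&\text{for }\mathcal F,\\ B&\text{for }\mathcal F_B,\end{cases}
$$
for $t\ge1$, and $b_0=1$. From the layers other than the target, form $T$ disjoint batches of size $K_0=\lfloor(K-1)/T\rfloor$.

Let $H=L^2(\mathcal D)$. For a subspace $U\subset H^{\otimes j}$ with orthonormal basis $(u_i)$, let $\Pi_U$ be the orthogonal projection, and put $\phi_U(\mathbf z)=\sum_iu_i(\mathbf z)u_i\in U$. Then
$$
\int\phi_U\,p=\Pi_Up,\qquad\int\phi_U\phi_U^{\mathrm T}=\mathrm{Id}_U,\qquad\int\|\phi_U\|_2^2=\dim U.\tag{3}
$$

Fix $2\le t\le T$ and let $h=\lfloor t/2\rfloor$. We construct subspaces $V_j\subset H^{\otimes j}$ for $j=1,\dots,h$. Put $U_1=H$, and $U_j=V_{j-1}\otimes V_1$ for $j\ge2$. For a layer with exactly $t$ edges, listed as $Z_1,\dots,Z_t$, let
$$\phi=\phi_{U_j}(Z_1,\dots,Z_j),\qquad\phi'=\phi_{U_j}(Z_{j+1},\dots,Z_{2j}).$$
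Let $\hat\Gamma_j$ be the symmetric part of the average, over batch $j$, of
$$
\mathbb I\{|A|=t,\ \|\phi\|_2\|\phi'\|_2\le\tau_j\}\,\phi\phi'^{\mathrm T},\qquad
\tau_j=b_t^j\Big(\frac{K_0\dim U_j}{\log N}\Big)^{1/2}.\tag{4}
$$
The space $V_j\subset U_j$ is spanned by the eigenvectors of the $r$ largest eigenvalues of $\hat\Gamma_j$. If $\dim U_j\le r$, then $V_j=U_j$. Finally, set
$$W_t=V_h\otimes V_h\quad(t\text{ even}),\qquad W_t=V_h\otimes V_h\otimes V_1\quad(t\text{ odd}).$$
For the two smallest sizes take $W_0=\mathbb R$ and $W_1=H$.

### 2.3. Iterated spectral projection algorithm

The last batch is used to estimate the projection of $p_t$ on $W_t$. This step involves polynomials $\psi_t(x)=\sum_{l=0}^da_{t,l}x^l$, called filters, which map $[0,2m]$ into $[0,1]$ and satisfy $\psi_0=\psi_1=1$. Put $c_{t,l}=a_{t,l}(t+l)!/t!$ and
$$
\hat p_t=\frac1{K_0}\sum_{k'\in\text{batch }T}\ \sum_{l=0}^dc_{t,l}\,\mathbb I\{|A^{k'}|=t+l\}\,\phi_{W_t}(Z^{k'}_1,\dots,Z^{k'}_t).\tag{5}
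$$
With the trivial filter ($\psi_t=1$, $d=0$), this is the projected empirical density. A nontrivial filter is needed only for $\mathcal F$. There it suppresses layers that have far more edges than expected, which have little mass but can have a large $L^2$ norm.

Fix $\varepsilon\in(0,1)$ and put $\kappa=\varepsilon/20$. When $m\to\infty$, take $T=\lceil(1+\kappa)m\rceil$. For $\mathcal F_B$ use the trivial filter. For $\mathcal F$ use
$$
\psi_t(x)=\Pr\Big\{\mathrm{Bin}\Big(d,\frac x{2m}\Big)\ge d\,\frac{t-2\kappa m}{2m}\Big\},\qquad d=\lceil2m/\kappa^2\rceil,\tag{6}
$$
which gives $\psi_0=\psi_1=1$ once $2\kappa m\ge1$. When $m$ is bounded, use the trivial filter for both families, with $T=\lceil(\log\omega)^{1/2}\rceil$ and $\omega=\min\{N,K/(N\log N)\}$.

> **Algorithm 1: Iterated Spectral Projection (ISP)**
>
> **Input:** layers $A^1,\dots,A^K$ and a target $k$. **Output:** $\hat P^k$.
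>
> 1. List the edges of every layer in random order and form the batches.
> 2. For $t=2,\dots,T$, compute $V_1,\dots,V_{\lfloor t/2\rfloor}$ from (4).
> 3. For $t=0,\dots,T$, compute the coordinates of $\hat p_t$ in $W_t$ from (5).
> 4. Return (2).

No element of $H^{\otimes t}$ is ever written out. A basis of $V_j$ is stored by its coordinates in $U_j$, which has dimension at most $N$. The coordinates of $\phi_{V_j}(\mathbf z)$ then follow from $j$ matrix–vector products. Each $\hat p_t$ has at most $N^{3/2}$ coordinates. ISP therefore uses at most $T^2$ eigendecompositions of order at most $N$, and a number of further arithmetic operations bounded by a fixed polynomial in $N,K,T,d$.

## 3. Theoretical properties

Throughout, $n\to\infty$, the numbers $\varepsilon\in(0,1)$ and $B$ are fixed, and $\mathcal G$ denotes either $\mathcal F$ or $\mathcal F_B$. The positive constants $c,c_0,C$ depend only on $\varepsilon$ and $B$. Each statement holds for every target layer and every choice of distinct node positions.

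**Theorem 1 (Polynomial time).** *In each of the following cases, ISP runs in time polynomial in $n$ and $K$.*

*(i) Let $m\to\infty$ and $K\ge N(\log N)e^{(2+\varepsilon)I}$. If $\mathcal G=\mathcal F$, assume $m\le c_0\log N$ for a small enough constant $c_0$. If $\mathcal G=\mathcal F_B$, assume $e^{(2+\varepsilon)I}\le N$. Then, for large $n$,*
$$\sup_{f\in\mathcal G}\mathrm{Reg}(\hat P^k,f)\le e^{-cm}.$$

*(ii) If $m$ is bounded and $K/(N\log N)\to\infty$, then $\sup_{f\in\mathcal G}\mathrm{Reg}(\hat P^k,f)\to0$.*

The graphon may depend on $n$ and may have a continuum of layer types. The proof also shows that $(\hat p_t)$ estimates the whole distribution of a layer in $L^1$, uniformly over $\mathcal G$. The next theorem locates the threshold when computation is free.

**Theorem 2 (Statistical threshold).**

*(i) If $m\to\infty$, $m\le N^{1/5}$ and $K\ge Ne^{(1+\varepsilon)I}$, then some estimator satisfies $\sup_{f\in\mathcal G}\mathrm{Reg}(\hat P^k,f)\to0$.*

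*(ii) If $m\to\infty$, $B\rho\le1/2$ and $K\le Ne^{(1-\varepsilon)I}$, then every estimator satisfies $\sup_{f\in\mathcal G}\mathrm{Reg}(\hat P^k,f)\ge c$ for large $n$. The same conclusion holds if $m$ is bounded and $K=O(N)$.*

Part (ii) shows that the restriction to very sparse layers is necessary. With polynomially many layers, the oracle can be matched uniformly only when $m=O(\log n)$.

**Theorem 3 (Low-degree threshold).** *Let $m\to\infty$, $e^I\le N$ and $K\le Ne^{(2-\varepsilon)I}$. There are a prior on $\mathcal G$ and a constant $R_0>0$ such that, with risks averaged over the prior:*

- *the oracle has risk $o(1)$;*
- *a constant estimator has risk $R_0+o(1)$;*
- *every estimator whose entries are polynomials of degree at most $e^{\varepsilon I/40}$ in $(A^1,\dots,A^K)$ has risk at least $R_0-o(1)$.*

When $m/\log\log n\to\infty$, this degree exceeds every power of $\log n$, and the factor $\log N$ in Theorem 1 is absorbed by $e^{\varepsilon I}$. In the range of Theorem 1(i), the two bounds then meet at $K=Ne^{(2+o(1))I}$.

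For example, take $\mathcal F_2$ and $K=n^3$. The oracle can be matched up to $m\sim\log_2n$ edges per layer, and no further. ISP matches it up to $m\sim\frac12\log_2n$. Between these two values, polynomials of degree $n^c$ fail.

## 4. Proofs

We always take $N$ large. For a layer position $\eta$, let $P_z=\rho f_z(\eta)$ and $o_z=P_z/(1-P_z)$, and define
$$
x=\sum_zo_z,\qquad g(z)=\frac{No_z}{x},\qquad w_t=\frac{x^t}{t!}\prod_z(1-P_z),\qquad q_t=E_\eta\big(w_t\,g^{\otimes t}\big).
$$
If $x=0$, put $g=1$. Thus $g$ is a probability density on $\mathcal D$, and $1\le\|g\|_2^2\le\|g\|_\infty$. A superscript $(l)$ denotes the marginal on the first $l$ coordinates.

**Lemma 1.** *Let $m,t\le N^{1/4}$ and $0\le l\le t$. Then $x\le m+1$, and the following hold.*

*(a) Given $\eta$, the list density equals $w_tg^{\otimes t}$ on lists without repetition and is zero elsewhere. Moreover, $w_t\le2e^{-x}x^t/t!$.*

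*(b) $w_t\|g\|_\infty^l\le2b_t^l$.*

*(c) If $\theta\ge0$ and $t\le x+\theta m$, then $w_t\|g\|_\infty^t\le2Be^{(1+3\theta)I}$.*

*(d) We have $p_t^{(l)}\le q_t^{(l)}\le2b_t^l$, and*
$$\|q_t-p_t\|_1\le\frac{C(t+m)^2}N,\qquad\|q_t^{(l)}-p_t^{(l)}\|_2^2\le\frac{Cb_t^l(t+m)^2}N .$$

*Proof.* An edge set $F$ has probability $\prod_{z\in F}o_z\prod_z(1-P_z)$, and its $t!$ orderings are equally likely. This gives the list density. Since $\sum_z(o_z-P_z)\le2Bm^2/N=o(1)$, we have $x\le m+1$ and $w_t\le(1+o(1))e^{-x}x^t/t!$. This proves (a).

Note that $(1-B\rho)^{-t}=1+o(1)$. In $\mathcal F_B$ we have $\|g\|_\infty\le B/(1-B\rho)$. In $\mathcal F$ we have $x\|g\|_\infty\le m/(1-\rho)$. Therefore
$$
w_t\|g\|_\infty^t\le2B^t\ \text{ in }\mathcal F_B,\qquad w_t\|g\|_\infty^t\le2e^{-x}(em/t)^t\ \text{ in }\mathcal F.\tag{7}
$$
This is (b) for $l=t$. The case $l=0$ follows from (a), and the other cases follow by geometric interpolation.

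For (c) in $\mathcal F_B$, use $t\le(1+\theta)m+1$ in (7). In $\mathcal F$, the bound (7) equals $2e^{t-x}(m/t)^t$, and $(m/t)^t\le e^{m/e}$.

The first claim of (d) follows from (a) and (b). Among $t$ independent draws from $g$, a repetition occurs with probability at most $\binom t2\|g\|_\infty/N$. Hence $\|q_t-p_t\|_1\le t^2b_t/N\le C(t+m)^2/N$. The last claim follows from $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$. ∎

The next lemma reduces the problem to density estimation.

**Lemma 2.** *Suppose $B\rho\le1/2$ and $\hat p_0,\dots,\hat p_T$ are independent of the target layer. Then the estimator (2) satisfies*
$$
\mathrm{Reg}(\hat P^k,f)\le C\Big\{T\sum_{t=0}^TE\|\hat p_t-p_t\|_1+\Pr(|A^k|\ge T)+\rho\Big\}.
$$

*Proof.* Let $o^*_z\in[0,2B\rho]$ be the right side of (1) at $\mathbf z=Z^k$. It is within $2B^2\rho^2$ of $P^{k*}_z$ when $z$ is not an edge, and it is zero when $z$ is an edge. There are at most $m$ edges on average, so $(N\rho^2)^{-1}E\sum_z(o_z^*-P_z^{k*})^2\le C\rho$.

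For $t<T$, write $o^*_z=\alpha/\beta$ with $\alpha=(t+1)p_{t+1}(\mathbf z,z)/N$ and $\beta=p_t(\mathbf z)$. Define $\hat\alpha,\hat\beta$ in the same way from the estimates. We claim that
$$\beta\,|\hat P^k_z-o_z^*|\le2|\hat\alpha-\alpha|+4B\rho|\hat\beta-\beta| .$$
If $\hat\beta\ge\beta/2$, this follows from $\hat\alpha/\hat\beta-o^*_z=\{\hat\alpha-\alpha-o^*_z(\hat\beta-\beta)\}/\hat\beta$, because clipping cannot increase the error. Otherwise $\beta\le2|\hat\beta-\beta|$, and the error is at most $2B\rho$.

Now use $(\hat P_z^k-o_z^*)^2\le2B\rho|\hat P_z^k-o_z^*|$, integrate over $(\mathbf z,z)$ and sum over $t<T$. The event $|A^k|\ge T$ contributes at most $4B^2$ times its probability. ∎

In Lemmas 3 and 4 we assume $K\ge N\log N$, $T\ge\max\{m,2\}$ and $T+d\le N^{1/4}$. We write $\delta=(N\log N/K)^{1/2}$. For fixed $t\ge2$ and $j\le\lfloor t/2\rfloor$, define
$$
R_j=\Pi_{U_j}-\Pi_{V_j},\qquad\lambda_j=\Big\|E_\eta\big\{w_t\,(R_jg^{\otimes j})(R_jg^{\otimes j})^{\mathrm T}\big\}\Big\|_{\mathrm{op}} .
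$$
Here $E_\eta$ integrates over a fresh layer position, with the subspaces held fixed.

**Lemma 3.** *We have $E\lambda_1\le CTb_t(\delta+1/r)$, and $E\lambda_j\le CTb_t^j/r$ for $j\ge2$.*

*Proof.* Condition on the earlier batches, so that $U_j$ is fixed. Let
$$\Gamma_j=E_\eta\big\{w_t(\Pi_{U_j}g^{\otimes j})(\Pi_{U_j}g^{\otimes j})^{\mathrm T}\big\}=\int\phi\phi'^{\mathrm T}q_t^{(2j)} .$$
This matrix is positive semidefinite. By Lemma 1(b), its trace is at most $2b_t^j$.

Put $\sigma^2=2b_t^{2j}\dim U_j$. By (3) and the bound $p_t^{(2j)}\le2b_t^{2j}$, every unit vector $u\in U_j$ satisfies
$$
\int\langle u,\phi\rangle^2\|\phi'\|_2^2\,p_t^{(2j)}\le\sigma^2,\tag{8}
$$
and the same holds with $\phi$ and $\phi'$ exchanged. The difference $\hat\Gamma_j-\Gamma_j$ has three sources.

*Sampling.* We use the matrix Bernstein inequality (Tropp, 2015, Corollary 6.2.1). It states that if a random $L\times L$ matrix $X$ satisfies $\|X\|_{\mathrm{op}}\le\tau$, and both $EXX^{\mathrm T}$ and $EX^{\mathrm T}X$ have norm at most $\sigma^2$, then the mean $\bar X$ of $K_0$ independent copies satisfies
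$$E\|\bar X-EX\|_{\mathrm{op}}\le\Big(\frac{2\sigma^2\log 2L}{K_0}\Big)^{1/2}+\frac{2\tau\log2L}{3K_0}.$$
By (8), this applies to (4) with $L=\dim U_j\le N$. The resulting error is at most $C\sigma(\log N/K_0)^{1/2}$.

*Truncation.* Bound the indicator of $\|\phi\|_2\|\phi'\|_2>\tau_j$ by $\|\phi\|_2\|\phi'\|_2/\tau_j$. The Cauchy–Schwarz inequality and (8) then show that truncation changes the mean by at most $\sigma^2/\tau_j\le C\sigma(\log N/K_0)^{1/2}$ in operator norm.

*Repetitions.* The untruncated mean is $\int\phi\phi'^{\mathrm T}p_t^{(2j)}$. By Bessel's inequality and Lemma 1(d), its Frobenius distance from $\Gamma_j$ is at most $Cb_t^jT/\sqrt N$.

Symmetrization does not increase the error, and $K_0\ge K/(2T)$. Hence
$$E\|\hat\Gamma_j-\Gamma_j\|_{\mathrm{op}}\le CTb_t^j\Big\{\Big(\frac{\dim U_j\,\log N}K\Big)^{1/2}+N^{-1/2}\Big\}.$$

If $V_j=U_j$, then $\lambda_j=0$. Otherwise, on the range of $R_j$ the quadratic form of $\hat\Gamma_j$ is at most its $(r+1)$th eigenvalue. Weyl's inequality and the trace bound give
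$$\lambda_j=\|R_j\Gamma_jR_j\|_{\mathrm{op}}\le2b_t^j/r+2\|\hat\Gamma_j-\Gamma_j\|_{\mathrm{op}} .$$
To conclude, use $\dim U_1=N$, $\dim U_j\le r^2$ for $j\ge2$, $r^2\le N$ and $r^4\log N\le K$. ∎

Lemma 3 does not say that the individual vectors $g^{\otimes j}$ are close to $V_j$, and in general they are not. The next lemma shows that the operator-norm bound is enough to control their mixture. Define
$$
\tilde q_t=E_\eta\{w_t\psi_t(x)g^{\otimes t}\},\qquad S=\max_{t\le T}b_t^t,\qquad\Xi=\max_{t\le T}\sum_l|c_{t,l}|,
$$
$$
S_\psi=\max\Big\{1,\ \sup_{t\le T,\,\eta}w_t\,\psi_t(x)^2\|g\|_\infty^t\Big\}.
$$
Then $\Xi\ge1$, and $S_\psi\le2S$ by Lemma 1(b).

**Lemma 4.** *For every $t\le T$,*
$$E\|\hat p_t-\tilde q_t\|_2^2\le C(T+d)^3\big(S_\psi\,\delta+\Xi^2S/r\big).$$

*Proof.* For $t\le1$, the estimate is unbiased for $p_t=\tilde q_t$, and its mean squared error is at most $N/K_0\le2T\delta$.

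Let $t\ge2$ and $\Pi=\Pi_{W_t}$. Since $w_{t+l}(t+l)!/t!=w_tx^l$, we have $\tilde q_t=\sum_lc_{t,l}\,q_{t+l}^{(t)}$. Put $\tilde p_t=\sum_lc_{t,l}\,p_{t+l}^{(t)}$ and decompose
$$
\hat p_t-\tilde q_t=(\hat p_t-\Pi\tilde p_t)+\Pi(\tilde p_t-\tilde q_t)-(\mathrm{Id}-\Pi)\tilde q_t=:J_1+J_2-J_3 .
$$

Given $W_t$, the estimate (5) is an average of independent terms with mean $\Pi\tilde p_t$. We have $p^{(t)}_{t+l}\le2b_{t+l}^t\le2S$ and $\dim W_t\le r^3\le K/r$. By (3),
$$E\|J_1\|_2^2\le2\,\Xi^2S\,r^3/K_0\le CT\,\Xi^2S/r .$$
Lemma 1(d) gives $\|J_2\|_2^2\le C\,\Xi^2S(T+d)^2/N$.

For $J_3$ we use the following inequality, valid for random vectors $u,v$ and a random weight $w\ge0$:
$$
\|E(w\,u\otimes v)\|_2^2\le\|E(w\,uu^{\mathrm T})\|_{\mathrm{op}}\;E(w\|v\|_2^2).\tag{9}
$$
To prove it, let $v_i$ be the coordinates of $v$ in an orthonormal basis. The Cauchy–Schwarz inequality gives $\|E(wv_iu)\|_2^2\le\|E(wuu^{\mathrm T})\|_{\mathrm{op}}E(wv_i^2)$, and we sum over $i$.

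Apply (9) with $w=w_t$, $u=R_jg^{\otimes j}$ and $v=\psi_t(x)g^{\otimes(t-j)}$. This gives
$$
\|(R_j\otimes\mathrm{Id})\tilde q_t\|_2^2\le\lambda_j\,E_\eta\{w_t\psi_t(x)^2\|g\|_\infty^{t-j}\}\le\lambda_j\min\{S_\psi,\,2b_t^{t-j}\}.\tag{10}
$$
Because $\tilde q_t$ is symmetric, (10) holds whichever $j$ coordinates $R_j$ acts on.

We now pass from $H^{\otimes t}$ to $W_t$ through a decreasing chain of subspaces. First replace the $t$ factors $H$ by $V_1$, one at a time. Next, within the first $h$ coordinates, replace $V_{j-1}\otimes V_1$ by $V_j$ for $j=2,\dots,h$. Then do the same within the following $h$ coordinates.

At each step, the difference of the two successive projections is $R_j$ tensored with an orthogonal projection. There are $t$ steps with $j=1$ and at most $t$ steps with $j\ge2$. These differences are mutually orthogonal and sum to $\mathrm{Id}-\Pi$. In (10), use the bound $S_\psi$ for $j=1$ and the bound $2b_t^{t-j}$ for $j\ge2$. With Lemma 3, we obtain
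$$E\|J_3\|_2^2\le CT^2b_t(\delta+1/r)S_\psi+CT^2S/r .$$
The lemma follows because $b_t\le CT$ and $S_\psi\le2S$. ∎

### Proof of Theorem 1

In all cases $T+d=O(\log N)$. Hence the running time is polynomial and the lemmas apply. By Lemma 1(d),
$$
\|\hat p_t-p_t\|_1\le\|\hat p_t-\tilde q_t\|_2+\|\tilde q_t-q_t\|_1+CT^2/N.\tag{11}
$$

In part (i), we have $\delta\le e^{-(1+\varepsilon/2)I}$, $T+d\le Cm$ and $N\ge e^{cm}$. Bernstein's inequality gives $\Pr(|A^k|\ge T)\le e^{-cm}$. By Lemmas 2 and 4 and (11), it suffices to show that each of
$$S_\psi\delta,\qquad\Xi^2S/r,\qquad\sum_{t\le T}\|\tilde q_t-q_t\|_1$$
is at most $Ce^{-cm}$.

*The family $\mathcal F_B$.* Here $\tilde q_t=q_t$, $\Xi=1$ and $S_\psi\le2S\le2Be^{(1+\kappa)I}$. The assumptions on $K$ and $N$ give $r\ge\frac12e^{(1+\varepsilon/2)I}$. The first two quantities are therefore at most $Ce^{(\kappa-\varepsilon/2)I}$, and the third is zero.

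*The family $\mathcal F$.* Hoeffding's inequality applied to (6) gives
$$
1-\psi_t(x)\le e^{-m}\ \text{ if }t\le x+\kappa m,\qquad\psi_t(x)\le e^{-m}\ \text{ if }t>x+3\kappa m .
$$
By the first bound and Lemma 1(a),
$$\sum_{t\le T}\|\tilde q_t-q_t\|_1\le2e^{-m}+2\sup_{x\le2m}\Pr\{\mathrm{Poisson}(x)>x+\kappa m\}\le Ce^{-cm}.$$

We have $S\le e^m$. If $t>x+3\kappa m$, then $w_t\psi_t(x)^2\|g\|_\infty^t\le2e^{-m}$. Otherwise Lemma 1(c) applies with $\theta=3\kappa$. Hence $S_\psi\le2e^{(1+9\kappa)I}$, and $S_\psi\delta\le2e^{-\varepsilon I/20}$.

As a polynomial in $x/(2m)$, the filter has coefficients whose absolute values sum to at most $\sum_i\binom di2^{d-i}=3^d$. Therefore
$$\Xi\le3^d\max\{1,(T+d)/(2m)\}^d\le e^{C_1m},$$
where $C_1$ depends only on $\varepsilon$. Also $r\ge\frac12N^{1/4}\ge\frac12e^{m/(4c_0)}$. Taking $c_0=1/(8C_1+8)$ gives $\Xi^2S/r\le2e^{-m}$. This proves (i).

In part (ii), we have $\tilde q_t=q_t$ and $\Xi=1$. Also $S=\omega^{o(1)}$, $\delta\le\omega^{-1/2}$ and $r\ge\frac12\omega^{1/4}$. Lemma 4 and (11) give $E\|\hat p_t-p_t\|_1\le\omega^{-1/8+o(1)}$. Since $\Pr(|A^k|\ge T)\le m/T\to0$, Lemma 2 completes the proof. ∎

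### Proof of Theorem 2

**Part (i).** Let $s=\lceil e^{(1+\varepsilon/2)I}\rceil$. We first show that the law of a layer is close to a mixture of $s$ product laws.

Draw $s$ independent layer positions and average their list densities. Split each density into its part on $\{t\le x+\kappa m\}$ and a remainder. The remainder has mass at most $e^{-cm}$, by Bernstein's inequality. The first part is supported on $t\le3m$ and has mass at most one. By Lemma 1(c), it is bounded by $S'=2Be^{(1+3\kappa)I}$, so its squared $L^2$ norm at each $t$ is at most $S'$. The expected $L^1$ distance between the average and the true law is therefore at most
$$2e^{-cm}+(3m+1)(S'/s)^{1/2}\le Ce^{-c'm}.$$
Some choice of $s$ positions attains this bound.

Round every edge probability in that mixture down to a multiple of $1/(Ns)$. This changes the law by at most $2/s$ in $L^1$. Let $Q$ be the number of uniform mixtures of $s$ product laws whose probabilities lie on this grid and in $[0,B\rho]$. Then
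$$\log Q\le sN\log(Bms+1)\le CmsN.$$

Given $Q\ge2$ candidate laws and $K-1$ independent observations, the minimum distance estimator has expected $L^1$ error at most three times that of the best candidate, plus $C\{\log Q/(K-1)\}^{1/2}$ (Devroye and Lugosi, 2001, Chapters 6–7). Applied to the layers other than the target, it has error at most $Ce^{-cm}$. Lemma 2 with $T=\lceil(1+\kappa)m\rceil$ now proves (i).

**Two reductions.** For part (ii) and for Theorem 3, it suffices to treat $\mathcal F_B$. Indeed, dividing a graphon by $e$ embeds the family $\mathcal F_e$ with parameter $m/e$ in the family $\mathcal F$ with parameter $m$. This preserves the edge probabilities and the value of $I$, and it multiplies all risks by $e^{-2}$.

Next, the node positions are distinct. Hence any $s$ nonnegative vectors $f^{(1)},\dots,f^{(s)}$ on $\mathcal D$ are realized by a graphon that is constant in $\eta$ on each of $s$ equal intervals. Each layer then has an independent uniform label in $\{1,\dots,s\}$. We take layer 1 as the target.

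**Part (ii).** Let $M=\lceil N/B\rceil$, $\pi=m/M\le1/2$ and $s=\lceil2\pi K\rceil$. Draw independent uniform $M$-subsets $\Omega_1,\dots,\Omega_s$ of $\mathcal D$, and put $f^{(\gamma)}=(N/M)\mathbb I_{\Omega_\gamma}$. This defines a prior on $\mathcal F_B$.

The oracle knows the sets, and it can guess a label whose set contains all edges of layer 1. A wrong set contains $t$ given dyads with probability at most $(M/N)^t$. The guess therefore fails with probability at most
$$\Pr\{|A^1|<(1-\varepsilon/2)m\}+s(M/N)^{(1-\varepsilon/2)m}.$$
This tends to zero, because $s\le1+2BmB^{(1-\varepsilon)m}$ and $M/N\to1/B$. The loss is bounded, so the oracle's average risk tends to zero.

For an estimator that does not know the sets, reveal all labels. Let $\Omega$ be the set of layer 1, and let $O\subset\Omega$ consist of the dyads seen in some layer with the same label. Every $M$-set containing $O$ has the same likelihood, so the posterior of $\Omega$ is uniform on these sets. The posterior variances of the indicators $\mathbb I_\Omega(z)$ thus sum to
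$$\frac{(M-|O|)(N-M)}{N-|O|}\ge\frac{(M-|O|)(N-M)}N .$$
Moreover,
$$E(M-|O|)=M(1-\pi)(1-\pi/s)^{K-1}\ge M/4.$$
Every estimator therefore has average risk at least $(N-M)/(4M)$, which tends to $(B-1)/4$. Subtracting the oracle's risk proves the claim.

If $m$ is bounded and $K=O(N)$, take $s=1$. The oracle then has zero risk, while $E(M-|O|)=M(1-\pi)^K$ is at least a constant multiple of $M$. In this case the constant $c$ also depends on the bounds on $m$ and $K/N$. ∎

### Proof of Theorem 3

**The prior.** Choose a rational number $a=a_1/a_0\in(B^{1-\varepsilon/8},B]$, and let $s=\lceil e^{(1-\varepsilon/4)I}\rceil$. Divide $\mathcal D$ into groups of $a_1$ dyads, with fewer than $a_1$ dyads left over. Independently for each label $\gamma$ and each group, choose $a_0$ dyads of the group uniformly at random. Let $\Omega_\gamma$ be the set of dyads chosen for label $\gamma$.

Put $y_{\gamma z}=a\,\mathbb I_{\Omega_\gamma}(z)-1$ on grouped dyads and $y_{\gamma z}=0$ on the others. Define
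$$f^{(\gamma)}_z=1+(1-m^{-2})\,y_{\gamma z}.$$
Each $f^{(\gamma)}$ has average one and takes values in $[m^{-2},B]$, so the prior is supported on $\mathcal F_B$. On grouped dyads, $y_{\gamma z}$ has mean zero and variance $R_0:=a-1$. The constant estimator $\rho$ therefore has risk $R_0+o(1)$.

**The oracle.** With probability $1-o(1)$, layer 1 has at least $(1-\varepsilon/8)m$ edges, all inside its own set. Indeed, the expected number of edges outside that set is at most $1/m+a_1\rho$. A wrong set contains $t$ given dyads with probability at most $a^{-t}$. We have $sa^{-(1-\varepsilon/8)m}\to0$, because $(1-\varepsilon/8)^2>1-\varepsilon/4$. The oracle thus identifies the label with probability $1-o(1)$, and its risk is $o(1)$.

**Reduction to cumulants.** We use the following result of Schramm and Wein (2022), as stated by Luo and Gao (2024, Proposition 1). Let $X$ be a random vector with entries in $[\tau_0,\tau_1]\subset(0,1)$. Given $X$, let $Y$ have independent Bernoulli entries with means $X$. For any function $\zeta$ of $X$ and any polynomial $G$ of degree at most $D$,
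$$
E\{G(Y)-\zeta\}^2\ge E\zeta^2-\sum_{|\alpha|\le D}\frac{\mathrm{cum}(\zeta,(X_i)_{i\in\alpha})^2}{\{\tau_0(1-\tau_1)\}^{|\alpha|}} .
$$
Here $\alpha$ ranges over sets of coordinates, and $\mathrm{cum}$ denotes the joint cumulant.

Let $\gamma_k$ be the label of layer $k$. Take $X=(P_z^k)$ and $\zeta=y_{\gamma_1z_0}$ for a grouped dyad $z_0$. We may use $\tau_0=\rho/m^2$ and $\tau_1=1/2$. The empty set contributes zero. Cumulants of order at least two are multilinear and unchanged by shifts, so it suffices to prove that
$$
\Sigma:=\sum_{1\le|\alpha|\le D}(2m^2\rho)^{|\alpha|}C_\alpha^2\to0,\qquad
C_\alpha=\mathrm{cum}\big(y_{\gamma_1z_0},(y_{\gamma_kz})_{(k,z)\in\alpha}\big),
$$
uniformly in $z_0$, for $D\le e^{\varepsilon I/40}$. We may assume that all dyads in $\alpha$ are grouped, since otherwise $C_\alpha=0$.

**Bounding one cumulant.** Let $\ell=|\alpha|$. Form a bipartite multigraph between layers and groups, with one edge for each of the $\ell+1$ variables in $C_\alpha$. Suppose that it involves $u+1$ layers and $v+1$ groups. We claim that $C_\alpha=0$ unless the graph is connected and every group has degree at least two, and that in all cases
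$$
|C_\alpha|\le\{B(\ell+1)^3\}^{\ell+1}s^{-u}.\tag{12}
$$

By the law of total cumulance (Brillinger, 1969),
$$C_\alpha=\sum_{\mathcal P}\mathrm{cum}(Y_F:F\in\mathcal P).$$
Here $\mathcal P$ ranges over partitions of the $\ell+1$ edges, and $Y_F$ is the conditional cumulant of the variables in $F$ given the labels.

Variables with different labels or different groups are conditionally independent, and all are conditionally centered. Hence $Y_F=c_F\mathbb I_F$, where $\mathbb I_F$ indicates that all layers in $F$ have the same label. The constant $c_F$ vanishes unless $|F|\ge2$ and all edges of $F$ meet one group. In the moment expansion of a cumulant of order $j$, the absolute values of the coefficients sum to at most $j^j$. Thus $|c_F|\le(B|F|)^{|F|}$.

The labels are independent, so $\mathrm{cum}(\mathbb I_F:F\in\mathcal P)$ vanishes unless the parts $F$ connect all $u+1$ layers. This proves the first claim.

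When the parts do connect the layers, each term in the moment expansion of this cumulant is a product of factors $E\prod_{F\in\mathcal J}\mathbb I_F$, where the subfamilies $\mathcal J$ partition $\mathcal P$. Such a factor equals $s^{-j}$, where $j$ is the number of edges in a spanning forest for the equalities imposed by $\mathcal J$. Together these forests connect $u+1$ layers, so the product is at most $s^{-u}$.

The number of partitions $\mathcal P$ and the sum of the absolute expansion coefficients are each at most $(\ell+1)^{\ell+1}$. Also $\prod_F|c_F|\le\{B(\ell+1)\}^{\ell+1}$. This proves (12).

**Summation.** Suppose $C_\alpha\ne0$. Connectedness gives $\chi:=\ell-u-v\ge0$. The degree condition gives $\ell+1\ge2(v+1)$. Hence
$$0\le v\le u+\chi-1,\qquad\ell+1\le2(u+\chi).$$
There are at most $K^uN^v\{a_1(\ell+1)^2\}^\ell$ sets $\alpha$ with given $(\ell,u,v)$. Since $N\rho=m$,
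$$\rho^\ell K^uN^vs^{-2u}=(K\rho/s^2)^u\,m^v\rho^\chi .$$
Put $\Lambda=2a_1B^2m^3(D+1)^8$. Combining these facts with (12), we obtain
$$
\Sigma\le\sum_{u+\chi\ge1}(u+\chi)\Big(\frac{\Lambda^2K\rho}{s^2}\Big)^u\big(\Lambda^2\rho\big)^\chi .
$$
The assumptions give $\Lambda^2\le Cm^6e^{0.4\varepsilon I}$, $K\rho/s^2\le me^{-\varepsilon I/2}$ and $\rho\le me^{-I}$. Both ratios in the sum tend to zero, so $\Sigma\to0$. Averaging over the dyads $z_0$ completes the proof. ∎

## 5. Discussion

For very sparse layers, the ternary graphon supports a method that is model-free in a strict sense. Once the number of layers is large enough, one polynomial-time estimator is asymptotically as accurate as an oracle that knows the graphon and the node positions. In the ranges covered by Theorems 1–3, about $n^2e^I$ layers contain the necessary information. About $n^2e^{2I}$ layers suffice for ISP, and low-degree polynomials need that many.

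The results have several limits. Theorem 3 concerns polynomial estimators, so it is evidence of computational hardness and not a proof of it. The thresholds are worst-case statements, and a smooth graphon may need far fewer layers. Our results do not address the rate for dense Lipschitz layers studied by He et al. (2026). The constant $c_0$ is small, and we report no numerical experiments.

The main open question is the computational threshold beyond the range of Theorem 1. For $\mathcal F_B$, this means $e^{2I}>N$, which corresponds to more than about $n^4$ layers. There the later spectral steps of ISP cost more samples than the first. The lower bounds of Carpentier and Verzelen (2026) for Gaussian mixtures with more groups than dimensions suggest that the exponent two may eventually fail.
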